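# A Sharp Efficiency Bound for Decomposable Divergences with Influence Bounded Uniformly over Scales of Measurement

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The density power divergence needs no smoothing because it is decomposable: the part involving the model is linear in the true density. Its robustness and efficiency both change when the data are transformed nonlinearly. We determine how far a decomposable divergence on the real line can overcome this dependence. Suppose that, in one smooth location family of bounded support, its influence function is bounded uniformly over all smooth increasing transformations of data and model. Under differentiability conditions, its worst-case efficiency over such transformations is then at most that of the best sample quantile, in any regular location family. For the normal mean the bound is $2/\pi$. We construct strict divergences that come arbitrarily close to the bound. For a positive slope in regression through the origin, with a continuous covariate bounded away from zero and infinity, the worst-case efficiency is zero. No equivariance or special functional form is assumed.

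*Some key words:* Asymptotic efficiency; Data transformation; Density power divergence; Influence function; Proper scoring rule; Quantile.

## 1. INTRODUCTION

Minimum divergence estimation offers a single criterion for use with many parametric families. Beran (1977) showed that such a criterion can be both robust and efficient, at the cost of smoothing the data. Basu, Harris, Hjort & Jones (1998), henceforth BHHJ, removed that cost. Their density power divergence is minimised by maximising a sample average $n^{-1}\sum_i s_f(X_i)$, in which $s_f$ depends only on the candidate density $f$. For the normal mean, tuning parameter $\alpha=0.25$ gives bounded influence and efficiency $0.941$. Adapting a term of Broniatowski & Vajda (2012), we call divergences of this kind decomposable. They are the divergences of proper scoring rules (Gneiting & Raftery, 2007).

BHHJ also observed that their estimator is equivariant only under affine transformations. Their figures therefore refer to one particular scale of measurement, whereas those for maximum likelihood hold on all scales. Could another decomposable divergence be robust and reasonably efficient on every scale, even without being equivariant?

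Earlier work treats either special families of divergences or exact invariance. Martín (2026) computes the effect of power transformations on minimum density power divergence estimation in exponential regression. Roy, Basu, Ghosh & Basu (2026) optimise variance subject to a breakdown constraint within the generalised alpha-beta family, on a fixed scale. Kanamori & Fujisawa (2014) characterise the affine invariant members of a class of composite scores. On finite alphabets of at least three letters, a sufficiency condition singles out the Kullback–Leibler divergence (Harremoës, 2017). Quantiles are the only real functionals that commute with all continuous increasing maps (Fadina, Liu & Wang, 2023; see also Chambers, 2009). These results leave the question open, since a uniform bound on performance is much weaker than invariance.

We answer the question under one robustness assumption and some differentiability conditions. The assumption is that the influence function is bounded, uniformly over scales, in one location family whose density is twice continuously differentiable and has bounded support. A normal density tapered to zero beyond a hundred standard deviations will do. In any regular location family, the efficiency that can be guaranteed on all scales is then at most that of the best sample quantile, and this is sharp. For the normal mean it is $2/\pi=0.637$, less than the $0.650$ of the minimum $L_2$ estimator on which BHHJ set out to improve.

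Section 2 shows that a divergence satisfying the assumption reduces, along suitable scales, to one that only counts the observations below a threshold. The efficiency bound and its sharpness are proved in §3. In §4 we show that, for a positive regression slope with a continuous positive covariate, no efficiency at all can be guaranteed. Section 5 discusses the scope of the results. References to sections and tables of BHHJ are to the manuscript version, which includes regression.

## 2. DECOMPOSABLE DIVERGENCES AND CHANGES OF SCALE

### 2·1. *The density power divergence on a nonlinear scale*

Let $Y$ be $N(\theta,1)$, and suppose that $X=\exp(\lambda Y)$ is recorded and the corresponding lognormal model fitted, with $\lambda>0$ known. The density power divergence estimating function is a multiple of $y\exp(-\alpha y^2/2-\alpha\lambda y)$ minus its mean, where $y=Y-\theta$. Put
$$\mu_a=\frac{a\lambda}{1+a},\qquad c_a=(1+a)^{-1/2}\exp\left\{\frac{a^2\lambda^2}{2(1+a)}\right\}.$$
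Normal integration gives the efficiency as
$$\frac{c_\alpha^2\{(1+\alpha)^{-1}+\mu_\alpha^2\}^2}{c_{2\alpha}\{(1+2\alpha)^{-1}+\mu_{2\alpha}^2\}-c_\alpha^2\mu_\alpha^2}.$$
For $\alpha=0.25$ this tends to $0.941$ as $\lambda\to0$, and equals $0.904$, $0.695$ and $0.069$ at $\lambda=1$, $3$ and $10$. The statistical experiment is the same in all four cases.

### 2·2. *Definitions and assumptions*

Let $\mathcal P$ be the class of bounded densities on $\mathbb R$ with bounded support, and $\mathcal P_R$ the subclass supported in $[-R,R]$. Capital letters denote the corresponding distribution functions, and $\langle v,s\rangle=\int v(x)s(x)\,dx$.

A *decomposable divergence* assigns to each $f\in\mathcal P$ a locally bounded Borel function $s_f$ such that
$$D(g,f)=\langle g,s_g-s_f\rangle\ge0\qquad(f,g\in\mathcal P).$$
It is *strict* if equality implies $f=g$. Our upper bounds do not require strictness, and they apply to divergences on larger classes by restriction. The density power divergence has $s_f=(1+1/\alpha)f^\alpha-\int f^{1+\alpha}$. The pseudospherical and continuous ranked probability scores give other examples.

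The function $\Phi(g)=\langle g,s_g\rangle=\sup_f\langle g,s_f\rangle$ is convex, and
$$\Phi(g)\ge\Phi(f)+\langle g-f,s_f\rangle. \tag{2.1}$$

An *error density* is a continuously differentiable density $q$ that is positive exactly on an open interval, has finite Fisher information $I$, and has $(1+y^2)q(y)$ bounded. Write $q_\theta=q(\cdot-\theta)$ and $u_\theta=\partial\log q_\theta/\partial\theta$.

A *scale* is an infinitely differentiable map $h:\mathbb R\to\mathbb R$ with $h'>0$, not necessarily onto. If $Y$ has density $f$, we write $hf$ for the density of $h(Y)$. The scale is *admissible* for $q$ if $hq_\theta\in\mathcal P$ for all $\theta$. When $q$ has bounded support, every scale is admissible.

On the scale $h$ we observe $X_i=h(Y_i)$ and maximise $\sum_i s_{hq_\theta}(X_i)$. Thus $h$ is known and the model is correct. We call $D$ *regular for* $q$ if the following condition holds on every admissible scale.

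**A1.** For each $x$, the function $\theta\mapsto s_{hq_\theta}(x)$ is locally absolutely continuous, with jointly measurable derivative $\psi_\theta(x)$. With $Y\sim q_\theta$ and $X=h(Y)$, the quantities
$$K_h(\theta)=\operatorname{var}\psi_\theta(X),\qquad J_h(\theta)=\operatorname{cov}\{\psi_\theta(X),u_\theta(Y)\}$$
are finite and positive for almost all $\theta$, and $J_h$ is locally integrable.

We take the usual sandwich expressions (BHHJ, §§2·3 and 3; Dawid, Musio & Ventura, 2016) as the definitions of influence function and efficiency:
$$\mathrm{IF}_h(x;\theta)=\frac{\psi_\theta(x)-E\psi_\theta(X)}{J_h(\theta)},\qquad \mathrm{eff}_h(\theta)=\frac{J_h(\theta)^2}{I\,K_h(\theta)}.$$
The robustness assumption is as follows.

**A2.** There are a twice continuously differentiable density $b$, positive exactly on a bounded open interval, and a constant $\gamma<\infty$, such that $D$ is regular for $b$ and, in the family $\{hb_\theta\}$,
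$$\sup_x|\mathrm{IF}_h(x;\theta)|\le\gamma$$
for every scale $h$ and almost all $\theta$.

Such a $b$ is an error density, because $b'^2\le2\|b''\|_\infty b$. After an affine change of $y$ and $\theta$, we may take it to be positive exactly on $(-1,1)$. Assumption A2 is in force for the remainder of §2.

### 2·3. *Comparison of scales*

Let $[s]=\inf_c\sup_x|s(x)-c|$, so that $|\langle v,s\rangle|\le\|v\|_1[s]$ whenever $\int v=0$. In the family generated by $b$, put
$$L_h(\theta)=\int_{-3}^{\theta}J_h(t)\,dt.$$
By A2, $[\psi_\theta]\le\gamma J_h(\theta)$ almost everywhere. Hence
$$[s_{hb_\theta}-s_{hb_{\theta'}}]\le\gamma\,|L_h(\theta)-L_h(\theta')|. \tag{2.2}$$
Assumption A2 concerns one scale at a time, and it does not restrict the size of $J_h$ directly. The first lemma shows that convexity ties different scales together.

**LEMMA 2·1.** *There is a constant $C$, depending only on $b$ and $\gamma$, such that*
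$$L_{h_1}(3)\le C\,L_{h_0}(4)$$
*whenever the scales $h_0$ and $h_1$ agree outside $(-2,2)$.*

*Proof.* Let $k_0,k_1$ be the inverses of $h_0,h_1$. For $0\le t\le1$, the function $k_t=(1-t)k_0+tk_1$ is the inverse of a scale $h_t$. Put
$$f_\theta^t(x)=h_tb_\theta(x)=b\{k_t(x)-\theta\}k_t'(x).$$
Since $|k_1-k_0|\le4$ and $\|k_1'-k_0'\|_1\le8$, differentiation in $t$ gives
$$\|f_\theta^{t'}-f_\theta^t\|_1\le C_1|t'-t|,\qquad C_1=4\|b'\|_1+8\|b\|_\infty. \tag{2.3}$$
Moreover, $f_\theta^t$ does not depend on $t$ when $|\theta|\ge3$.

Fix $t$ and suppress it for the moment. Put $\tau_\theta=s_{f_\theta}-s_{f_{-3}}$ and $\Delta(\theta)=D(f_\theta,f_{-3})$. By (2.1),
$$D(g,f_{-3})\ge\Delta(\theta)+\langle g-f_\theta,\tau_\theta\rangle\qquad(g\in\mathcal P). \tag{2.4}$$
In particular, $\Delta(\theta')-\Delta(\theta)$ lies between $\langle f_{\theta'}-f_\theta,\tau_\theta\rangle$ and $\langle f_{\theta'}-f_\theta,\tau_{\theta'}\rangle$.

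The map $\theta\mapsto f_\theta$ is twice continuously differentiable in $L_1$. Writing dots for its derivatives, we obtain from (2.2) that $\Delta'(\theta)=\langle\dot f_\theta,\tau_\theta\rangle$. By the product rule and Fubini's theorem, $\Delta'$ is absolutely continuous, and for almost all $\theta\ge-3$,
$$\Delta''(\theta)=J(\theta)+\langle\ddot f_\theta,\tau_\theta\rangle,\qquad |\langle\ddot f_\theta,\tau_\theta\rangle|\le\gamma\|b''\|_1L(\theta). \tag{2.5}$$

Choose an integer $N\ge\max(2,14\gamma\|b''\|_1)$ and let $m(\theta)=(4-\theta)^N$. Define
$$E_t=\int_{-3}^4m''\Delta\,d\theta,\qquad P_t=\int_{-3}^4|m'|L\,d\theta.$$
The functions $\Delta,\Delta',L$ vanish at $-3$, and $m,m'$ vanish at $4$. Integration by parts therefore gives $E_t=\int m\Delta''$ and $P_t=\int mJ$. Since $m\le7|m'|/N$ on $[-3,4]$, it follows from (2.5) that
$$\tfrac12P_t\le E_t\le\tfrac32P_t. \tag{2.6}$$

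Now apply (2.4) with $g=f_\theta^{t'}$, multiply by $m''$ and integrate. The last term of (2.4) vanishes for $\theta\ge3$, while $m''\le N|m'|$ for $\theta\le3$. By (2.2), (2.3) and (2.6),
$$E_{t'}\ge E_t-N\gamma C_1|t'-t|P_t\ge(1-2N\gamma C_1|t'-t|)E_t.$$
Thus $E_t\le2E_{t'}$ whenever $|t-t'|\le(4N\gamma C_1)^{-1}$, and so
$$E_1\le2^{\lceil4N\gamma C_1\rceil}E_0.$$
Finally, $L_{h_t}(3)\le P_t\le7^NL_{h_t}(4)$, because $L_{h_t}$ is nonnegative and increasing on $[-3,4]$. Together with (2.6), this proves the lemma. □

**LEMMA 2·2.** *For every $R>0$ there is a constant $M_R$ such that*

*(i) the oscillation of $s_f$ on $[-R,R]$ is at most $2M_R$ for every $f\in\mathcal P_R$ of the form $hb_\theta$;*

*(ii) $|\Phi(g)-\Phi(f)|\le M_R\|g-f\|_1$ for all $f,g\in\mathcal P_R$.*

*Proof.* In (i), absorb $\theta$ into $h$, so that $f=hb$. Let $h_0(y)=Ry$. We can alter $h$ outside $[-1,1]$ to agree with $h_0$ outside $(-2,2)$, and this leaves $f$ unchanged. By (2.2) and Lemma 2·1,
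$$[s_f-s_{h_0b_{-3}}]\le\gamma CL_{h_0}(4).$$
The fixed function $s_{h_0b_{-3}}$ is locally bounded, which proves (i).

The densities in (i) are $L_1$-dense in $\mathcal P_R$. Indeed, to approximate a smooth positive density $g$ on $[-R,R]$, take $h^{-1}=B^{-1}\circ G$ except near the endpoints, and arrange that $h(\pm1)=\pm R$.

Given $f,g\in\mathcal P_R$, choose such densities $f_n\to f$. By (2.1) and (i),
$$\Phi(g)\ge\Phi(f_n)-M_R\|g-f_n\|_1\ge\langle f_n,s_f\rangle-M_R\|g-f_n\|_1.$$
The right side tends to $\Phi(f)-M_R\|g-f\|_1$. Interchanging $f$ and $g$ gives (ii). □

For the density power divergence, $\Phi(f)=\alpha^{-1}\int f^{1+\alpha}$ is unbounded on $\mathcal P_1$. It therefore fails A2 for every $\alpha>0$.

### 2·4. *Reduction to a single count*

**THEOREM 2·1.** *Under A2 there are scales $h_n$, a Lipschitz convex function $\varphi$ on $[0,1]$, and an $L_1$-continuous linear functional $\Lambda$, such that*
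$$\Phi(h_nf)\to\varphi\{F(0)\}+\Lambda(f)\qquad(f\in\mathcal P). \tag{2.7}$$
*The support $S$ of the measure $\varphi''$ on $(0,1)$ is nonempty and compact. Each $h_n$ is affine, with a common slope, on either side of an interval that shrinks to zero as $n\to\infty$.*

*Proof.* Write $M=M_2$.

*Step 1: choice of scales.* For $f,g\in\mathcal P_2$ let
$$\Psi(f,g)=\int_0^1\Phi\{pf+(1-p)g\}\,dp.$$
This function is jointly convex and, by Lemma 2·2, bounded. Let $U_A$ denote the uniform density on $A$. Among pairs of intervals $A\subset[-2,-1]$ and $A'\subset[1,2]$ of equal length, choose $(A_n,A_n')$ so that $\Psi(U_{A_n},U_{A_n'})$ is within $n^{-3}$ of its supremum.

Let $j_n$ be increasing and affine on each half-line, and let it map $[-n,0)$ onto $A_n$ and $(0,n]$ onto $A_n'$, apart from endpoints. Let $h_n$ be a scale that agrees with $j_n$ outside $(-1/n,1/n)$. Then
$$\|h_nf-j_nf\|_1\le4\|f\|_\infty/n.$$
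The functions $f\mapsto\Phi(h_nf)$ are uniformly bounded and $M$-Lipschitz on $\mathcal P_n$, and $\mathcal P$ is separable in $L_1$. Along a subsequence, to which we now restrict $n$, they converge on $\mathcal P$ to a bounded, convex, $M$-Lipschitz function $\Phi_\infty$. The functions $\Phi(j_nf)$ have the same limit.

*Step 2: $\Phi_\infty$ is affine on each set $\{f:F(0)=p\}$.* Let $f_1,f_2\in\mathcal P$ be supported in the negative half-line and $g_1,g_2\in\mathcal P$ in the positive half-line. Suppose first that all four are bounded by $c\ge1$ and constant on the cells of the grid $2^{-l}\mathbb Z$.

Divide each of $A_n,A_n'$ into $n2^l$ equal cells, with uniform densities $U_i,U_j'$. For a probability matrix $\pi$ put
$$\Gamma(\pi)=\sum_{i,j}\pi_{ij}\Psi(U_i,U_j')-\Psi\Big(\sum_{i,j}\pi_{ij}U_i,\ \sum_{i,j}\pi_{ij}U_j'\Big).$$
Then $\Gamma$ is concave and nonnegative. At the uniform matrix $\pi^0$ it is at most $n^{-3}$, by the choice of $(A_n,A_n')$. If $\pi\le(cn)^2\pi^0$, then $\pi^0$ is a mixture giving weight $(cn)^{-2}$ to $\pi$, so $\Gamma(\pi)\le c^2/n$.

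For $r=1,2$ and large $n$, let $\pi^r$ be the product of the cell probabilities of $j_nf_r$ and $j_ng_r$. Let bars denote averages over $r$. Since $\bar\pi\le(cn)^2\pi^0$,
$$\tfrac12\sum_r\Psi(j_nf_r,j_ng_r)-\Psi(j_n\bar f,j_n\bar g)=\Gamma(\bar\pi)-\tfrac12\sum_r\Gamma(\pi^r)\le c^2/n.$$
Letting $n\to\infty$, we find that
$$\tfrac12\sum_r\Phi_\infty\{pf_r+(1-p)g_r\}-\Phi_\infty\{p\bar f+(1-p)\bar g\}$$
integrates to zero over $p\in[0,1]$. It is continuous and nonnegative, so it vanishes for every $p$. Step densities are dense and $\Phi_\infty$ is continuous, which completes this step.

*Step 3: form of the limit.* Let $w$ integrate to zero over each half-line, and suppose that $f_0$, $f_1$, $f_0+w$ and $f_1+w$ belong to $\mathcal P$. By Step 2, the convex function
$$(t,r)\mapsto\Phi_\infty\{(1-t)f_0+tf_1+rw\}$$
on $[0,1]^2$ has the form $a_0(t)+ra_1(t)$. After smoothing by convolution in $t$, its Hessian determinant is $-a_1'(t)^2$. Hence $a_1$ is constant. In other words, the increment of $\Phi_\infty$ produced by $w$ does not depend on the starting density.

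Fix $f^\circ,g^\circ\in\mathcal P$ supported in the negative and positive half-lines respectively, and let $f,g$ be another such pair. Starting at $f^\circ$ shows that $w=p(f-f^\circ)$ produces the increment $p\{\Phi_\infty(f)-\Phi_\infty(f^\circ)\}$. The same argument applies to $(1-p)(g-g^\circ)$. Therefore
$$\Phi_\infty\{pf+(1-p)g\}=\varphi(p)+p\Phi_\infty(f)+(1-p)\Phi_\infty(g), \tag{2.8}$$
where $\varphi$ is defined by this equation at $(f^\circ,g^\circ)$. It is convex and Lipschitz.

On the densities supported in either half-line, $\Phi_\infty$ is bounded and affine. The last two terms of (2.8) therefore extend to an $L_1$-continuous linear functional $\Lambda$. This proves (2.7).

*Step 4: convergence of the scores.* Put $\sigma_{n,f}=s_{h_nf}\circ h_n$. Suppose that $\int v=0$ and $|v|\le cf$, and write $v^-=\int_{-\infty}^0v$. For $0<r<1/c$, (2.1) gives
$$\Phi(h_nf)-\Phi\{h_n(f-rv)\}\le r\langle v,\sigma_{n,f}\rangle\le\Phi\{h_n(f+rv)\}-\Phi(h_nf).$$
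Thus $|\langle v,\sigma_{n,f}\rangle|\le M\|v\|_1$ for $f\in\mathcal P_n$. Letting $n\to\infty$ and then $r\to0$ yields
$$\langle v,\sigma_{n,f}\rangle\to v^-\varphi'\{F(0)\}+\Lambda(v). \tag{2.9}$$
This holds if $\varphi$ is differentiable at $F(0)\in(0,1)$. It also holds, with the first term omitted, if $v^-=0$, which is automatic when $F(0)$ is $0$ or $1$.

*Step 5: the set $S$.* Take $f=b_\theta$ with $-3\le\theta\le4$, write $\sigma_{n,\theta}$ for $\sigma_{n,f}$, and let $p(\theta)=B(-\theta)$. By Lemma 2·2(i), $\sigma_{n,\theta}$ has oscillation at most $2M$ on $[-5,5]$ when $n\ge5$. Approximation in $L_1$ therefore extends (2.9) to $v=\dot b_\theta$ and $v=\ddot b_\theta$.

Integrating (2.5), in which the fixed function $s_{f_{-3}}$ cancels, gives
$$\int_{\theta_1}^{\theta_2}J_{h_n}\,d\theta=\langle\dot b_\theta,\sigma_{n,\theta}\rangle\Big|_{\theta_1}^{\theta_2}-\int_{\theta_1}^{\theta_2}\langle\ddot b_\theta,\sigma_{n,\theta}\rangle\,d\theta.$$
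Suppose that each $p(\theta_i)$ is $0$, $1$ or a point of differentiability of $\varphi$. The terms in $\Lambda$ cancel in the limit. Bounded convergence and integration by parts then give
$$\int_{\theta_1}^{\theta_2}J_{h_n}\,d\theta\ \to\ \varphi'(p)\dot p\,\Big|_{\theta_1}^{\theta_2}-\int_{\theta_1}^{\theta_2}\varphi'(p)\ddot p\,d\theta=\int_{p(\theta_2)}^{p(\theta_1)}b\{B^{-1}(t)\}\,\varphi''(dt). \tag{2.10}$$

If $S$ were empty, (2.10) would give $L_{h_n}(4)\to0$. However, $h_n(-2)<-1$ and $h_n(2)>1$. There is therefore a scale $\tilde h_n$ that agrees with $h_n$ outside $(-2,2)$ and equals $y/4$ on $[-3/2,3/2]$. For $|\theta|\le1/2$ the densities $\tilde h_nb_\theta$ do not depend on $n$, so $L_{\tilde h_n}(3)$ is bounded below by a positive constant. This contradicts Lemma 2·1.

Finally, let $-1<\theta_1<\theta_2<1$, with $\varphi$ differentiable at both $p(\theta_i)$. Choose a bounded $v$ supported close to zero, with $\int v=0$, $v^-=1$ and $\|v\|_1=2$. By (2.9), (2.2) and (2.10),
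$$\int_{p(\theta_2)}^{p(\theta_1)}\varphi''(dt)=\lim_n\langle v,\sigma_{n,\theta_1}-\sigma_{n,\theta_2}\rangle\le2\gamma\int_{p(\theta_2)}^{p(\theta_1)}b\{B^{-1}(t)\}\,\varphi''(dt).$$
Since $b\{B^{-1}(t)\}<1/(4\gamma)$ near $0$ and $1$, the measure $\varphi''$ vanishes there. Hence $S$ is compact. □

When $g/f$ is bounded and $\varphi$ is differentiable at $F(0)$, (2.7) and (2.9) give
$$D(h_ng,h_nf)\to\varphi\{G(0)\}-\varphi\{F(0)\}-\varphi'\{F(0)\}\{G(0)-F(0)\}.$$
In the limit, the divergence sees only the proportion of observations on each side of one threshold.

## 3. LOCATION FAMILIES: EFFICIENCY, SHARPNESS AND EXAMPLES

### 3·1. *The efficiency bound*

For an error density $q$, the efficiency of the sample $p$-quantile and its supremum over $p$ are
$$e_q(p)=\frac{q\{Q^{-1}(p)\}^2}{I\,p(1-p)},\qquad e^*(q)=\sup_{0<p<1}e_q(p).$$

**THEOREM 3·1.** *Let $D$ satisfy A2 and be regular for an error density $q$, which need not equal $b$. For every $e>e^*(q)$ and every open interval $T$, there is an admissible scale $h$ such that $\mathrm{eff}_h(\theta)<e$ on a subset of $T$ of positive measure.*

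*Proof.* Fix $\theta_0\in T$ and $p_0\in S$. Put $y_0=\theta_0+Q^{-1}(p_0)$ and
$$H_n(y)=h_n\{\arctan(y-y_0)\}.$$
The arctangent serves only to bound the support. These scales are admissible because $(1+y^2)q(y)$ is bounded.

Write $t_{n,\theta}=s_{H_nq_\theta}\circ H_n$, and now let $p(\theta)=Q(y_0-\theta)$ and $v^-=\int_{-\infty}^{y_0}v$. If $\int v=0$ and $|v|\le c\min(q_{\theta_1},q_{\theta_2})$, then (2.9) gives
$$\langle v,t_{n,\theta_1}-t_{n,\theta_2}\rangle\to v^-\big(\varphi'\{p(\theta_1)\}-\varphi'\{p(\theta_2)\}\big), \tag{3.1}$$
provided that both derivatives exist. If $v^-=0$, the limit is zero without that proviso. For $n\ge2$ the left side is at most $2M\|v\|_1$ in absolute value.

Suppose that $\mathrm{eff}_{H_n}\ge e$ almost everywhere on $T$ for every $n$, and fix $e'$ with $e^*(q)<e'<e$.

Let $\bar u$ be the conditional mean of $u_{\theta_0}(Y)$ given the side of $y_0$ on which $Y$ lies. Then $E\bar u^2=Ie_q(p_0)<Ie'$. Approximate $u_{\theta_0}-\bar u$ in $L_2(q_{\theta_0})$ by truncation and recentring on each side. This gives a bounded function $w$, with compact support in $\{q_{\theta_0}>0\}$ and with $\int w=w^-=0$, such that
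$$\int(u_\theta-w/q_\theta)^2q_\theta\,dy<Ie' \tag{3.2}$$
at $\theta=\theta_0$. The left side equals $I-2\int u_\theta w+\int w^2/q_\theta$, so it is continuous near $\theta_0$.

Choose also a bounded $v$, supported close to $y_0$, with $\int v=0$ and $v^-=1$. Take $\theta_1<\theta_0<\theta_2$ in $T$ so close together that (3.2) holds and $|v|,|w|\le cq_\theta$ throughout $[\theta_1,\theta_2]$. We may arrange that $\varphi$ is differentiable at both $p(\theta_i)$.

On the scale $H_n$ we have $IK\le J^2/e$. The Cauchy–Schwarz inequality gives
$$\langle w,\psi_\theta\circ H_n\rangle\ge J-(Ie'K)^{1/2}\ge\{1-(e'/e)^{1/2}\}J, \tag{3.3}$$
$$|\langle v,\psi_\theta\circ H_n\rangle|\le cK^{1/2}\le c(Ie)^{-1/2}J. \tag{3.4}$$
Integrate over $[\theta_1,\theta_2]$. Fubini's theorem applies after centring $\psi_\theta$, because $K^{1/2}\le(Ie)^{-1/2}J$ is integrable. We obtain
$$|\langle v,t_{n,\theta_2}-t_{n,\theta_1}\rangle|\le c'\langle w,t_{n,\theta_2}-t_{n,\theta_1}\rangle,$$
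with $c'$ independent of $n$.

By (3.1), the right side tends to zero and the left side tends to $\varphi'\{p(\theta_1)\}-\varphi'\{p(\theta_2)\}$. The latter is positive, since $p(\theta_2)<p_0<p(\theta_1)$ and $p_0\in S$. This is a contradiction. □

### 3·2. *Sharpness*

The usual quantile loss suggests that the bound cannot be lowered. That loss does not give a strict divergence, however, since it cannot distinguish two densities with the same quantile. The next result supplies strict divergences.

**THEOREM 3·2.** *For each $p\in(0,1)$ there are strict decomposable divergences $D_\delta$, defined for small $\delta>0$, with the following property. For every error density $q$, $D_\delta$ is regular for $q$ when $\delta$ is sufficiently small, and as $\delta\to0$,*
$$\mathrm{eff}_h(\theta)\to e_q(p),\qquad \sup_x|\mathrm{IF}_h(x;\theta)|\to\frac{\max(p,1-p)}{q\{Q^{-1}(p)\}},$$
*uniformly in $\theta$ and in the admissible scale $h$. Consequently*
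$$\sup_D\ \inf_h\ \operatorname*{ess\,inf}_\theta\ \mathrm{eff}_h(\theta)=e^*(q), \tag{3.5}$$
*where the supremum is over strict decomposable divergences that satisfy A2 and are regular for $q$.*

*Proof.* Let $\rho(t)=(1+t^2)/2$ for $|t|\le1$ and $\rho(t)=|t|$ otherwise. Let $\omega$ be the standard normal density, and suppose that $\delta+\delta^2<\min(p,1-p)$. For $f\in\mathcal P$ define
$$m_F=\delta+\delta^2\int F^2\omega,\qquad t_F(x)=\frac{F(x)-p}{m_F},\qquad Z_F=\frac12\int(1-t_F^2)_+\,dx,$$
$$\Phi(f)=\int\big(m_F\,\rho\{t_F(x)\}-|1(x\ge0)-p|\big)\,dx.$$
The last integrand has bounded support, and $Z_F>0$ because $F$ is continuous.

The function $(r,m)\mapsto m\rho(r/m)$ is jointly convex. Its partial derivatives are $\rho'(t)$ and $(1-t^2)_+/2$, where $t=r/m$. Hence, with $a_F=\rho'(t_F)+2\delta^2Z_FF\omega$,
$$\begin{aligned}\Phi(g)-\Phi(f)&\ge\int\rho'(t_F)(G-F)+Z_F(m_G-m_F)\\&=\int a_F(G-F)+\delta^2Z_F\int(G-F)^2\omega.\end{aligned}$$
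Put $s_f(x)=c_f-\int_0^xa_F$, with $c_f$ chosen so that $\langle f,s_f\rangle=\Phi(f)$. Then $\langle g-f,s_f\rangle=\int a_F(G-F)$, and so
$$D_\delta(g,f)\ge\delta^2Z_F\int(G-F)^2\omega.$$
Thus $D_\delta$ is a strict decomposable divergence.

Now let $f=hq_\theta$. Wherever $0<F<1$ we have $\dot F=-q\{Q^{-1}(F)\}$, whatever the scale. Thus $F(x)$ is Lipschitz in $\theta$, uniformly in $x$, and the formulae above show that $s_f(x)$ is locally Lipschitz in $\theta$.

Write $\beta=q\{Q^{-1}(p)\}$ and $W=\{x:|t_F(x)|<1\}$. The interval $W$ has probability $2m_F$ and finite positive length $|W|$. Uniformly in $h$ and $\theta$, as $\delta\to0$,
$$\dot m_F=O(\delta^2),\qquad \dot t_F=-\frac{\beta+o(1)}{m_F}\ \text{ on }W,\qquad Z_F\le\frac{|W|}2,\qquad \dot Z_F=O\Big(\frac{|W|}{m_F}\Big).$$
Since $\dot a_F=1_W\dot t_F+2\delta^2(\dot Z_FF+Z_F\dot F)\omega$, it follows that
$$-\dot a_F=\frac{\beta|W|}{m_F}\Big(\frac{1_W}{|W|}+r\Big),\qquad\|r\|_1=o(1).$$

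Up to an additive constant and a locally bounded positive factor, $\psi_\theta$ is therefore within $o(1)$, in supremum norm, of the uniform distribution function on $W$. That function takes values in $[0,1]$ and equals $1\{F(x)>p\}$ outside $W$. The variance of the normalised $\psi_\theta$ thus tends to $p(1-p)$, and its covariance with $u_\theta$ tends to $\beta$. This proves regularity and both limits.

Applying the second limit to $b$ shows that $D_\delta$ satisfies A2 for small $\delta$. Taking the supremum over $p$ gives one inequality in (3.5), and Theorem 3·1 gives the other. □

### 3·3. *Examples*

(a) *Normal mean.* Here $e^*(q)=2/\pi=0.637$, the best quantile being the median. For comparison, Table 1 of BHHJ gives $0.988$, $0.941$, $0.838$ and $0.650$ for $\alpha=0.1$, $0.25$, $0.5$ and $1$. No regular divergence satisfying A2 maintains any of these values on all scales.

(b) *Exponential mean.* Taking logarithms gives a location family with $q(y)=\exp(y-e^y)$ and $I=1$. Then $e_q(p)=(1-p)\log^2(1-p)/p$, whose maximum is $0.648$, near $p=0.797$. On the original scale, the density power divergence with $\alpha=0.25$ has efficiency $0.858$.

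(c) *Tapered normal mean.* The conflict already occurs within a single family. Let $b_R(y)$ be proportional to $\omega(y)\chi(|y|-R)$, where $\chi$ is smooth, equals one on $(-\infty,0]$ and is positive exactly on $(-\infty,1)$.

As $R\to\infty$, the Fisher information of $b_R$ tends to one, and $b_R^2/\{B_R(1-B_R)\}$ converges locally uniformly to its normal counterpart. In the upper tail,
$$\frac{b_R(y)^2}{1-B_R(y)}\le\int_y^\infty\frac{b_R'^2}{b_R}\le c\int_y^\infty(1+t^2)\omega(t)\,dt,$$
and the lower tail is symmetric. Hence $e^*(b_R)\to2/\pi$.

Now take $q=b=b_R$ with $R$ large. A decomposable divergence that is regular for this family and has efficiency at least $0.64$ on every scale must have arbitrarily large influence on suitably chosen scales.

## 4. DECOMPOSABLE DIVERGENCES IN REGRESSION MODELS

BHHJ (§4) extend their method to regression by averaging the conditional divergence over the covariates. In the normal linear model they recover the efficiency of the location problem. The guarantee in (3.5) does not carry over in this way.

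Let $X=h(\theta z+\varepsilon)$, where $\varepsilon$ has error density $q$ and is independent of the observed covariate $z$, which has distribution $\nu$. The estimator maximises $\sum_i s_{hq_{\theta z_i}}(X_i)$, and its estimating function is $z\psi_{\theta z}(x)$. Its efficiency is $\mathcal J^2/(\mathcal I\mathcal K)$, where
$$\mathcal J=E_\nu\{z^2J_h(\theta z)\},\qquad\mathcal K=E_\nu\{z^2K_h(\theta z)\},\qquad\mathcal I=I\,E_\nu z^2.$$

**THEOREM 4·1.** *Let $D$ satisfy A2 and be regular for $q$. Suppose that $\nu$ has compact support in $(0,\infty)$ and no atom at the left endpoint of that support. For every $e>0$ and every open interval $T\subset(0,\infty)$, there is an admissible scale on which the efficiency is below $e$ on a subset of $T$ of positive measure.*

*Proof.* Let $z_0$ be the left endpoint and fix $\theta_0\in T$. Put $p_0=\min S$ and $y_0=\theta_0z_0+Q^{-1}(p_0)$. Define $H_n$, $t_{n,\theta}$ and $p(\theta)$ from this $y_0$, as in the proof of Theorem 3·1. Suppose that the efficiency on every $H_n$ is at least $e$ almost everywhere on $T$.

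Choose $\eta>0$ so that $E_\nu\{z^21(z<z_0+\eta)\}<eE_\nu z^2/4$. Choose a bounded $w_0$, with zero integral and compact support in $\{q>0\}$, such that $\int(u_0-w_0/q)^2q<Ie/4$. Put
$$w_z(y)=z\,w_0(y-\theta_0z)\,1(z\ge z_0+\eta).$$
Then
$$E_\nu\int(zu_{\theta z}-w_z/q_{\theta z})^2q_{\theta z}\,dy<\mathcal Ie/2 \tag{4.1}$$
at $\theta=\theta_0$, and by continuity near $\theta_0$.

Let $v$ be bounded and supported close to $y_0$, with $\int v=0$ and $v^-=1$. Put $v_z=v$ for $z$ in a small neighbourhood $V$ of $z_0$, and $v_z=0$ otherwise.

Since $p\{\theta_0(z_0+\eta)\}<p_0$, we can choose $\theta_1<\theta_0<\theta_2$ in $T$ such that, throughout $[\theta_1,\theta_2]$,

(i) inequality (4.1) holds;

(ii) $|v_z|,|w_z|\le cq_{\theta z}$ for all $z$ in the support of $\nu$;

(iii) $p(\theta z)<p_0$ for all $z\ge z_0+\eta$.

For each $z\in V$, only countably many $\theta$ in this interval make $p(\theta z)$ a point of nondifferentiability of $\varphi$. By Fubini's theorem we may also arrange that $\varphi$ is differentiable at $p(\theta_1z)$ and $p(\theta_2z)$ for $\nu$-almost all $z\in V$.

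The function $\mathcal J$ is locally integrable by A1. The Cauchy–Schwarz inequality, applied in $(z,y)$ as in (3.3) and (3.4), gives
$$E_\nu\langle w_z,z\psi_{\theta z}\circ H_n\rangle\ge(1-2^{-1/2})\mathcal J,\qquad |E_\nu\langle v_z,z\psi_{\theta z}\circ H_n\rangle|\le c(\mathcal Ie)^{-1/2}\mathcal J.$$
Integration over $[\theta_1,\theta_2]$ yields
$$|E_\nu\langle v_z,t_{n,\theta_2z}-t_{n,\theta_1z}\rangle|\le c'E_\nu\langle w_z,t_{n,\theta_2z}-t_{n,\theta_1z}\rangle, \tag{4.2}$$
with $c'$ independent of $n$.

Since $\varphi$ is affine on $[0,p_0]$, it follows from (iii), (3.1) and bounded convergence that the right side of (4.2) tends to zero. The left side tends to
$$\int_V\big(\varphi'\{p(\theta_1z)\}-\varphi'\{p(\theta_2z)\}\big)\,\nu(dz).$$
The integrand is nonnegative. It is positive near $z_0$, where $p(\theta_2z)<p_0<p(\theta_1z)$. As $z_0$ belongs to the support of $\nu$, the integral is positive, a contradiction. □

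## 5. CONCLUDING REMARKS

The bounds arise from two requirements taken together: the criterion is linear in the data distribution, and one criterion serves for every model. Either can be dropped at a price. A Huber loss applied to $h^{-1}(X)-\theta$ is robust and efficient, but it is tailored to the model. The Cramér–von Mises criterion $\int(G_n-F_\theta)^2\,dF_\theta$, with $G_n$ the empirical distribution function, needs no smoothing and is invariant under all changes of scale (Parr & Schucany, 1980). For the normal mean it has bounded influence and efficiency $2/\{3\arcsin(2/3)\}=0.914$, but the part involving the model is quadratic in $G_n$.

The proofs borrow several familiar devices. The weighted integral in Lemma 2·1 follows the pattern of energy estimates for hyperbolic equations. The near-maximiser in Theorem 2·1 is a form of the energy increment argument. The construction in §3·2 combines quantile-weighted scores (Gneiting & Ranjan, 2011) with the jointly convex location and scale loss of Huber (1981).

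Three questions remain. The bounded support in A2 lets different scales share the starting density in Lemma 2·1, and we do not know whether a uniform influence bound in the untapered normal family alone implies Theorem 3·1. Our results concern scalar parameters, and the exact value corresponding to (3.5) for several parameters is not determined. Finally, we have not quantified how nonlinear a scale must be before the loss appears. Good performance over a restricted class of scales is not excluded.

## REFERENCES

Basu, A., Harris, I. R., Hjort, N. L. & Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* **85**, 549–559.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.* **5**, 445–463.

Broniatowski, M. & Vajda, I. (2012). Several applications of divergence criteria in continuous families. *Kybernetika* **48**, 600–636.

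Chambers, C. P. (2009). An axiomatization of quantiles on the domain of distribution functions. *Math. Finance* **19**, 335–342.

Dawid, A. P., Musio, M. & Ventura, L. (2016). Minimum scoring rule inference. *Scand. J. Statist.* **43**, 123–138.

Fadina, T., Liu, P. & Wang, R. (2023). One axiom to rule them all: a minimalist axiomatization of quantiles. *SIAM J. Financial Math.* **14**, 644–662.

Gneiting, T. & Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.* **102**, 359–378.

Gneiting, T. & Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. *J. Bus. Econ. Statist.* **29**, 411–422.

Harremoës, P. (2017). Divergence and sufficiency for convex optimization. arXiv:1701.01010.

Huber, P. J. (1981). *Robust Statistics.* New York: Wiley.

Kanamori, T. & Fujisawa, H. (2014). Affine invariant divergences associated with proper composite scoring rules and their applications. *Bernoulli* **20**, 2278–2304.

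Martín, N. (2026). The response scale as a tuning parameter in robust Rayleigh regression. arXiv:2611.35195.

Parr, W. C. & Schucany, W. R. (1980). Minimum distance and robust estimation. *J. Amer. Statist. Assoc.* **75**, 616–624.

Roy, S., Basu, S., Ghosh, A. & Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.
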